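# Tight Query Bounds for Constructing Markov α-Potential Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Markov $\alpha$-potential games describes the incentives of $N$ players by one function, up to a smallest possible error $\alpha$. We determine how close to $\alpha$ one can get with a function that is evaluated from $Q$ queries to the players' value functions. Here $Q$ may depend on $N$, but not on the numbers of states and actions. For all $N\ge2$ and $Q\ge N^2$, the best worst-case ratio of expected error to $\alpha$ is
$$\Theta\Big(\frac{N}{\log Q}+\log N\Big).$$
In particular, no such query budget gives a constant ratio. The lower bound allows adaptive, randomized and exact queries, and uses single-state games with large action sets. The upper bound comes from an explicit deterministic algorithm. With $2^N$ queries, its error is at most $(4\lceil\log_2N\rceil+10)\alpha$ in every finite Markov game, for every discount factor. In contrast, every formula that is linear in the value functions loses a factor $\Omega(N)$ in the worst case, and so does the semi-infinite linear program of Guo, Li, Maheshwari, Sastry and Wu.

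## 1 Introduction

A potential function turns the analysis of a multi-agent system into the analysis of a single objective. Few Markov games have an exact one. Guo, Li, Maheshwari, Sastry and Wu [9] therefore introduced Markov $\alpha$-potential games, in which one function tracks every unilateral change in value up to an error $\alpha$. They show by compactness that an optimal function exists in a prescribed equicontinuous class, and they derive equilibrium and regret guarantees in terms of $\alpha$.

To optimize such a function, one must first construct it. The resulting guarantee then depends on the error of the constructed function, which may be much larger than $\alpha$. Available constructions include path sums [17], least-squares projections [2], line integrals [10], and the semi-infinite linear program of [9]. This raises two questions: how much do these constructions lose, and how much of the loss is unavoidable?

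This paper answers both questions for constructions that access the game through its value functions. A *$Q$-query rule* computes $\Phi(s,\pi)$ after evaluating at most $Q$ policy profiles of its choice (Definition 3.1). Its *ratio* is the worst-case quotient of its expected error by $\alpha$, over all finite $N$-player games. We show that the optimal ratio is $\Theta(N/\log Q+\log N)$ for $Q\ge N^2$ (Theorem 3.1). The contributions are as follows.

First, we show that the constructions listed above are far from optimal in the worst case. Every formula that is linear in the value functions has ratio at least $(N-1)/2$ (Proposition 4.1). The semi-infinite linear program, even when solved exactly, can lose a factor $(N-1)/3$ (Proposition 4.2).

Second, we give a nonlinear construction, the *alternating reset algorithm*. It uses $2^N$ queries and has ratio at most $4\lceil\log N\rceil+10$ (Theorem 5.1). It does not need to know $\alpha$, and its output is continuous in the policy. If every player has at least two actions, each evaluation takes time polynomial in the size of the game's tables. Other choices of its depth parameter give the rest of the trade-off.

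Third, we prove matching lower bounds (Theorem 6.1). For every finite $Q$, the ratio is at least $\frac12\log N-4$. It is also $\Omega(N/\log Q)$ for $Q\ge N^2$. Thus polynomially many queries improve on the path sum by only a logarithmic factor, and a ratio of $O(\log N)$ requires $2^{\Omega(N/\log N)}$ queries. These bounds concern budgets that do not grow with the action sets. They are not running-time bounds for algorithms that read the whole payoff table.

### 1.1 Additional Related Works

For a static finite game given as a table, the nearest potential function solves a finite linear program [3]. In a Markov game the strategies are policies, and this program is infinite. Guo, Li and Zhang [10] note the difficulty of computing the optimal $\alpha$ in dynamic games. They construct a potential by a line integral and bound its error by the asymmetry of second derivatives; see also [18] for network games. Other works search within a parametric class [4, 12, 13]. The closest of these is by Chen and Maheshwari [4], whose benchmark is the smallest error within that class. Regret bounds that take a given potential and its error as inputs appear in [6, 9]. We know of no earlier $o(N)$ ratio for general games with a query budget independent of the strategy sets, and of no earlier lower bound on this ratio.

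Our model is a local computation algorithm in the sense of [19]. It is related to local Lipschitz filters [11, 14] and to the private evaluation of black-box functions [5, 8, 16]. From [8, 16] we borrow the ideas of optimizing over deletions and averaging over the number of deletions. Exponential query lower bounds for those problems appear in [14, 16]. There, the function to be repaired can be queried directly. Here only its increments are observed, and each has an error. These errors accumulate along deletions, which is why our algorithm needs many scales.

The proof of the logarithmic lower bound adapts an idea from gradient clock synchronization [7, 15]. An adversary repeatedly adds an undetectable shift and passes to a shorter interval. To handle exact queries, we use a standard information bound for adaptive Gaussian measurements, of the kind used in [1].

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, and $X\setminus i$ for $X\setminus\{i\}$. Logarithms are in base 2. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and supremum norms.

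## 2 Markov games and α-potential functions

A finite Markov game $\mathcal G$ has players $[N]$, a finite state set $S$, finite action sets $A_i$, one-stage payoffs $u_i$, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$. Let $\Pi_i$ be the set of randomized stationary policies of player $i$, and let $\Pi=\prod_i\Pi_i$. The value functions are
$$V_i(s,\pi)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^ku_i(s^k,a^k)\ \Big|\ s^0=s\Big].$$

**Definition 2.1** (Error and elasticity [9]). The *maximum pairwise distance*, or *error*, of $\Psi:S\times\Pi\to\mathbb R$ is
$$\widehat{\mathbf d}(\Psi,\mathcal G)=\sup_{s,\,i,\,\pi,\,\pi_i'}\Big|\Psi(s,\pi_i',\pi_{-i})-\Psi(s,\pi)-\big(V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi)\big)\Big|.$$
The *elasticity parameter* is $\alpha(\mathcal G)=\inf_\Psi\widehat{\mathbf d}(\Psi,\mathcal G)$.

**Remark 2.1.** We take the infimum over all functions, whereas [9] takes it over a bounded equicontinuous class. Restricting the class can only increase $\alpha$, so our upper bounds hold for that definition too. In our lower bounds, the functions that witness a small $\alpha$ are multilinear in the policies.

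In a single-state game, $V_i$ is the multilinear extension of $u_i/(1-\gamma)$. We specify such a game by its values at pure action profiles, which is possible for every $\gamma$. If $\Psi$ is also multilinear, the supremum in Definition 2.1 is attained at pure profiles.

## 3 Rules for constructing α-potential functions

**Definition 3.1** ($Q$-query rule). A *$Q$-query rule* for $N$ players is an algorithm that knows $S$, $(A_i)$, $\gamma$ and a random seed, but not the payoffs or transitions. On input $(s,\pi)$, it adaptively chooses at most $Q$ profiles $\pi'\in\Pi$. For each one, it receives the exact numbers $V_i(s',\pi')$ for all $i$ and $s'$. It then returns a real number $\Phi(s,\pi)$. All inputs use the same seed, so each seed defines a function $\Phi$. The steps of the algorithm are measurable and otherwise unrestricted.

The rule has *ratio* $\beta$ if $\mathbb E\,\widehat{\mathbf d}(\Phi,\mathcal G)\le\beta\,\alpha(\mathcal G)$ for every finite $N$-player Markov game $\mathcal G$. Let $\beta^*(N,Q)$ be the infimum of the ratios of $Q$-query rules.

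The definition covers any procedure that fits a model to $Q$ policy evaluations and then reports the fitted model. It also allows a new set of queries for each input.

**Theorem 3.1** (Optimal ratio). There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $Q\ge N^2$,
$$c\Big(\frac N{\log Q}+\log N\Big)\le\beta^*(N,Q)\le C\Big(\frac N{\log Q}+\log N\Big).$$

Section 5 gives the algorithm and Section 6 gives the lower bounds. They are combined in Section 6.3.

## 4 Examples of constructions that lose a linear factor

This section examines two kinds of existing constructions. Neither result restricts the number of queries. The proofs are in Appendix A.

### 4.1 Linear formulas

The path sum of [17], the least-squares potential of [2] and the line integral of [10] all depend linearly on $(V_1,\dots,V_N)$. This property alone forces a linear loss.

**Proposition 4.1.** Consider single-state games with $A_i=\{-1,1\}$. Suppose that $\Phi$ depends linearly on $(V_1,\dots,V_N)$ and satisfies $\widehat{\mathbf d}(\Phi,\mathcal G)\le\beta\,\alpha(\mathcal G)$ for all such games. Then $\beta\ge(N-1)/2$.

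### 4.2 The semi-infinite linear program

The program in [9, Section 5] minimizes the error over functions
$$\Psi_\phi(s,\pi)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^k\phi(s^k,a^k)\ \Big|\ s^0=s\Big],$$
where $\phi$ is a bounded one-stage payoff. This class may contain no good function.

**Proposition 4.2.** For every $N\ge2$ and $\gamma\in(0,1)$, there is a Markov game with $N+1$ states and two actions per player such that $\alpha(\mathcal G)\le\gamma/(N-1)$, while $\widehat{\mathbf d}(\Psi_\phi,\mathcal G)\ge\gamma/3$ for every $\phi$.

## 5 Alternating reset algorithm and error analysis

Fix a reference profile $\pi^\circ$, such as the uniform one, and an input $(s,\pi)$. For $K\subseteq[N]$, let $\pi^K$ be obtained from $\pi$ by *resetting* each player $i\in K$ to $\pi_i^\circ$. For $K\subseteq K'$, list $K'\setminus K$ as $i_1<\dots<i_n$, put $K_j=K\cup\{i_1,\dots,i_j\}$, and define
$$W(K,K')=\sum_{j=1}^n\Big(V_{i_j}(s,\pi^{K_{j-1}})-V_{i_j}(s,\pi^{K_j})\Big).$$
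The path sum of [17] is $W(\emptyset,[N])$, which resets the players in a fixed order. In our algorithm, a maximizer and a minimizer choose the order. They take turns, and each turn has a random length whose range doubles from one turn to the next. To save queries, later turns reset whole blocks of players.

Let $\nu=\lceil\log N\rceil$, and fix a depth $T\in\{0,\dots,\nu\}$. For $0\le t\le T$, set
$$b_t=\max\{1,\,2^{\nu-2T+t}\}.$$
The *level-$t$ blocks* are the nonempty sets of the form $[N]\cap((j-1)b_t,\,jb_t]$ with $j$ an integer. These partitions are nested, since $b_{t+1}/b_t\in\{1,2\}$. Let $\mathcal K_t$ be the family of unions of level-$t$ blocks, and let $|K|_t$ be the number of blocks in $K\in\mathcal K_t$. For $K\in\mathcal K_t$ with $t<T$, let $K^+$ be the union of the level-$(t+1)$ blocks that meet $K$. At level $T$, let $K^+=[N]$.

**Algorithm 1** (Alternating reset).

*Input:* $(s,\pi)$ and the depth $T$. Set $f_{T+1}([N])=0$.

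For $t=T,T-1,\dots,0$, define the following on $\mathcal K_t$.

1. Let $g_t(K)=W(K,K^+)+f_{t+1}(K^+)$.
2. For even $t$, let $\mathsf R_t$ be the operator
$$(\mathsf R_tg)(K)=\max_B\big\{W(K,K\cup B)+g(K\cup B)\big\}.$$
Here $B$ ranges over all level-$t$ blocks, including those inside $K$. For odd $t$, use the minimum.
3. Let $f_t=2^{-t}\sum_{k=0}^{2^t-1}\mathsf R_t^k\,g_t$.

*Output:* $\Phi(s,\pi)=f_0(\emptyset)$. Only the entries needed for this value are computed.

**Theorem 5.1.** Let $\mathcal G$ be a finite Markov game with $N\ge2$ players, and let $\Phi$ be the output of Algorithm 1.

(i) For $T=\nu$, the algorithm uses at most $2^N$ queries, and $\widehat{\mathbf d}(\Phi,\mathcal G)\le(4\lceil\log N\rceil+10)\,\alpha(\mathcal G)$.

(ii) For any $T\in\{0,\dots,\nu\}$, it uses at most $N\cdot18^{2^T}$ queries, and $\widehat{\mathbf d}(\Phi,\mathcal G)\le(128N2^{-T}+32T)\,\alpha(\mathcal G)$. For $T=0$ it uses $N+1$ queries.

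(iii) We have $\|\Phi\|_\infty\le\frac{2N}{1-\gamma}\max_i\|u_i\|_\infty$. Changing each value $V_i(s,\pi^K)$ by at most $\epsilon$ changes $\Phi(s,\pi)$ by at most $2N\epsilon$.

By (iii), $\Phi$ is uniformly continuous and satisfies the norm bound imposed in [9]. The algorithm also tolerates estimated values.

**Remark 5.1.** For $T=\nu$, one evaluation solves $2^N$ policy-evaluation problems and performs $O(N^22^N)$ further operations. If every player has at least two actions, then $2^N\le\prod_i|A_i|$, so this is polynomial in the size of the game's tables. The proofs of (i) and (ii) use no property of the sets $\Pi_i$. They therefore apply to games with arbitrary strategy sets, such as those of [10].

The proof rests on two lemmas, proved in Appendix B. The first counts queries.

**Lemma 5.1** (Query count). Algorithm 1 queries at most $\min\{2^N,\,N\cdot18^{2^T}\}$ profiles.

The second lemma compares $f_t$ with an arbitrary competitor $\Psi$. Each turn gives a bound with no additive term in one direction. In the other direction it leaves an additive term, which the next, shorter turn removes. Define
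$$r_t=2^{t+1}(b_{t+1}-b_t)\quad(t<T),\qquad r_T=N.$$
Starting from $c_{T+1}=L_{T+1}=L_{T+2}=0$, set
$$c_t=2r_t+2^tb_t,\qquad L_t=L_{t+2}+2b_t+2^{-t}(c_{t+1}+2r_t).\tag{1}$$

**Lemma 5.2** (Increment bounds). Let $\widehat{\mathbf d}(\Psi,\mathcal G)=\delta<\infty$, and put $\hat f_t(K)=f_t(K)-\Psi(s,\pi^K)+\Psi(s,\pi^\circ)$. Let $0\le t\le T$, and let $K\subseteq K'$ belong to $\mathcal K_t$ with $|K'|_t\le2^t$. With $d=|K'|_t-|K|_t$,
$$-(L_{t+1}d+c_t)\,\delta\ \le\ (-1)^t\big(\hat f_t(K')-\hat f_t(K)\big)\ \le\ L_t\,d\,\delta .$$

#### Proof of Theorem 5.1

Take $\Psi$ with finite error $\delta$. Let $\pi$ and $\pi'$ differ only in the policy of player $i$, and let $B$ be the level-0 block containing $i$. The number $\hat f_0(B)$ depends only on profiles in which $i$ has been reset. It is therefore the same for the inputs $\pi$ and $\pi'$.

By Lemma 5.2, for both inputs $\hat f_0(\emptyset)$ lies in the interval
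$$\big[\hat f_0(B)-L_0\delta,\ \hat f_0(B)+(L_1+c_0)\delta\big].$$
So $\Phi-\Psi$ changes by at most $(L_0+L_1+c_0)\delta$ between $\pi$ and $\pi'$. Adding the error of $\Psi$ and taking the infimum over $\Psi$ gives
$$\widehat{\mathbf d}(\Phi,\mathcal G)\le(1+c_0+L_0+L_1)\,\alpha(\mathcal G).\tag{2}$$
By (1),
$$L_0+L_1=\sum_{t=0}^T\Big(2b_t+2^{-t}(c_{t+1}+2r_t)\Big).\tag{3}$$

(i) If $T=\nu$, then $b_t=1$ for all $t$. For $t<T$ we have $r_t=0$ and $c_t=2^t$. Also $r_T\le2^T$ and $c_T\le3\cdot2^T$. The term $t=T-1$ of (3) is thus at most 8, and every other term is at most 4. The factor in (2) is at most $2+4T+8$.

(ii) In general $b_{t+1}\le2b_t$ and $N\le2^Tb_T$. Hence $r_t\le2^{t+1}b_t$ and $c_t\le5\cdot2^tb_t$. The $t$-th term of (3) is at most $(2+20+4)b_t$, and $1+c_0\le6b_0$. The factor in (2) is therefore at most
$$32\sum_{t=0}^Tb_t\le32(2b_T+T)\le128N2^{-T}+32T.$$
The query bounds in (i) and (ii) are Lemma 5.1. For $T=0$ the output is $W(\emptyset,[N])$, which uses $N+1$ profiles.

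(iii) Once the optimizers are fixed, $\Phi(s,\pi)$ is a convex combination of sums along chains from $\emptyset$ to $[N]$. Each such sum has $N$ differences of values, which gives the norm bound. Under the perturbation, $W(K,K')$ changes by at most $2|K'\setminus K|\epsilon$. Maxima, minima and averages do not enlarge such changes. By induction, every quantity computed at $K$ changes by at most $2(N-|K|)\epsilon$. ∎

## 6 Lower bounds

The lower bounds hold even if the rule is told that $\alpha\le1$ and is judged only by its absolute error.

**Theorem 6.1.** Fix $N\ge2$, $Q\ge1$, $\gamma\in[0,1)$ and a $Q$-query rule. Let $\Delta$ be the supremum of $\mathbb E\,\widehat{\mathbf d}(\Phi,\mathcal G)$ over single-state $N$-player games with discount factor $\gamma$, arbitrary finite action sets and $\alpha(\mathcal G)\le1$. Then

(i) $\Delta\ge\frac12\log N-4$;

(ii) $\Delta\ge\frac N{16k}-3$, where $k=\lceil\log(128N^{10}Q)\rceil$.

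The proof hides one special action of each player among many others. A rule then learns almost nothing about special actions that are absent from its input. This reduces the problem to games with two actions per player.

**Definition 6.1** (Binary game). A *binary game* is an array $v=(v_i(X))_{i\in[N],\,X\subseteq[N]}$ with $v_i(X)=0$ for $i\notin X$. The entry $v_i(X)$ is the value of player $i$ when exactly the players in $X$ use their special actions. The game is *$\rho$-near* if some function $H$ satisfies
$$|v_i(X)-H(X)+H(X\setminus i)|\le\rho\qquad\text{for all }i\in X\subseteq[N].$$

A *linear measurement* of a vector is its inner product with a chosen vector. The next two lemmas are proved in Appendix C.

**Lemma 6.1** (Gaussian masking). Suppose a randomized algorithm makes at most $q$ adaptive linear measurements of $z\in\mathbb R^n$ and returns $Z(z)\in[-\Gamma,\Gamma]$. Let $\xi$ be standard Gaussian. Let $\theta$ be a random vector with $\mathbb E\langle w,\theta\rangle^2\le\sigma^2$ for all unit vectors $w$. If $\xi$, $\theta$ and the seed are independent, then
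$$|\mathbb EZ(\xi+\theta)-\mathbb EZ(\xi)|\le\Gamma\sigma\sqrt q.$$

**Lemma 6.2** (Localization). In the setting of Theorem 6.1, suppose $\Delta\le N$. Fix $\rho\in(0,1)$ and put $\Gamma=4N^4$. There is a function $F(v,X)\in[-\Gamma,\Gamma]$, defined for all binary games $v$ and all $X\subseteq[N]$, with $F(v,\emptyset)=0$ and the following properties.

(a) If $v$ is $\rho$-near and $\|v\|_\infty\le N^2$, then for all $i\in X$,
$$|F(v,X)-F(v,X\setminus i)-v_i(X)|\le\Delta+2 .$$

(b) $F(v,X)$ depends on $v$ only through the entries $v_i(Y)$ with $Y\subseteq X$.

(c) $F(v,[N])$ is the expected output of a randomized algorithm that makes at most $2NQ$ adaptive linear measurements of $v$ and returns a number in $[-\Gamma,\Gamma]$.

Both parts of Theorem 6.1 are immediate if $\Delta>N$. We assume $\Delta\le N$ from now on.

### 6.1 A logarithmic loss for every query budget

We arrange input profiles along a line and bisect it repeatedly. The rule must fix its value at each midpoint before it can see whether the potential bends up or down there.

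#### Proof of Theorem 6.1(i)

We may assume $N\ge4$. Let $D=\lfloor\log N\rfloor-1$ and $n=2^D$, so that $2n\le N$. Fix $\rho\in(0,1)$ and take $F$ from Lemma 6.2. For $0\le m\le n$, let
$$X_m=\{1,\dots,m\}\cup\{n+m+1,\dots,2n\}.$$
Choose $\varsigma\in\{-1,1\}$ such that $\varsigma\,(F(0,X_n)-F(0,X_0))\ge0$, where $0$ is the zero game.

For an interval $I=[l,r]\subseteq[0,n]$ with integer endpoints, write $|I|=r-l$ and define
$$h_I(X)=\min\big\{\,|X\cap(l,r]|,\ |X\cap(n+l,n+r]|\,\big\}.$$
Removing one element of $X$ changes $h_I(X)$ by at most 1. If $m\notin(l,r)$, then $h_I$ vanishes on every subset of $X_m$. If $m$ is the midpoint of $I$, then $h_I(X_m)=|I|/2$.

*The games.* Let $\epsilon\in\{-1,1\}^D$. Put $I_1=[0,n]$, and for $t\le D$ let $m_t$ be the midpoint of $I_t$. Let $I_{t+1}$ be the left half of $I_t$ if $\epsilon_t=-1$, and the right half if $\epsilon_t=1$. For $0\le t\le D$, define
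$$H_t=\varsigma\rho\sum_{j=1}^t\epsilon_jh_{I_j}.$$
For $j>t$, the point $m_t$ is not interior to $I_j$. Hence
$$H_D=H_t\quad\text{on all subsets of }X_{m_t}.\tag{4}$$
Let $\tau(X)$ be the least $t\in[D]$ with $X\subseteq X_{m_t}$, or $D+1$ if there is none. Define
$$v_i(X)=H_{\tau(X)-1}(X)-H_{\tau(X)-1}(X\setminus i).$$
This game has three properties.

1. It is $\rho$-near, with the function $H_D$. If $\tau(X)=D+1$, the discrepancy at $X$ is zero. If $\tau(X)=t\le D$, then by (4) the discrepancy is $\rho\,|h_{I_t}(X)-h_{I_t}(X\setminus i)|\le\rho$. Also $\|v\|_\infty\le D\le N^2$.
2. It vanishes on all subsets of $X_0$ and of $X_n$, because every $h_I$ does.
3. On subsets of $X_{m_t}$, it depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Indeed, $\tau\le t$ there, and these signs determine $m_1,\dots,m_t$ and $H_0,\dots,H_{t-1}$.

*Choosing the signs.* Put $\psi(m)=\varsigma\,(F(v,X_m)-H_D(X_m))$. The *slope* on an interval $[l,r]$ is $(\psi(r)-\psi(l))/(r-l)$. By property 2 and Lemma 6.2(b), $\psi(0)$ and $\psi(n)$ do not depend on $\epsilon$, and the slope on $I_1$ is nonnegative.

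By (4), property 3 and Lemma 6.2(b),
$$\psi(m_t)=y_t-\rho\,\epsilon_t|I_t|/2,$$
where $y_t=\varsigma\,(F(v,X_{m_t})-H_{t-1}(X_{m_t}))$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. The endpoints of $I_t$ are among $0,n,m_1,\dots,m_{t-1}$, so the same signs determine $\psi$ at these endpoints.

We can therefore choose the signs one at a time. If $y_t$ is at least the average of $\psi$ at the endpoints of $I_t$, take $\epsilon_t=-1$. Otherwise take $\epsilon_t=1$. In both cases, the slope on $I_{t+1}$ exceeds the slope on $I_t$ by at least $\rho$. The last interval $I_{D+1}=[m-1,m]$ thus satisfies
$$\psi(m)-\psi(m-1)\ge\rho D.$$

Each of $X_{m-1}$ and $X_m$ is obtained by adding one player to their intersection. By property 1 and Lemma 6.2(a), adding a player changes $F(v,\cdot)-H_D$ by at most $\Delta+3$. Hence $\rho D\le2(\Delta+3)$. Letting $\rho\to1$ and using $D\ge\log N-2$ proves (i). ∎

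### 6.2 The cost of a limited query budget

We now pass through a sequence of games whose potential at $[N]$ rises by about $N/8$ at each step. By hiding each rise behind a random set of $k$ players, we show that the rule's output can rise by only $O(k(\Delta+1))$.

#### Proof of Theorem 6.1(ii)

The claim is trivial unless $N>48k$. Since $k\ge7$, we may assume $N>336$ and $k<N$. Take $F$ from Lemma 6.2 with $\rho=1/2$, and abbreviate $F(v)=F(v,[N])$.

Let $h(X)=\max\{0,|X|-\lceil N/2\rceil\}$. For each $k$-element set $J\subseteq[N]$, define binary games by
$$\bar v_i(X)=h(X)-h(X\setminus i),\qquad v_i^J(X)=\bar v_i(X)\,\mathbf 1\{X\cap J=\emptyset\}.$$
Their entries lie in $\{0,1\}$. Let $(\xi_J)$ be independent standard Gaussians, and set
$$\zeta=\eta\sum_J\xi_Jv^J,\qquad\eta^2=\frac{2^k}{64N\binom Nk}.$$

An entry $\zeta_i(X)$ can be nonzero only if $i\in X$ and $|X|>\lceil N/2\rceil$. It then equals $\eta\sum_{J\cap X=\emptyset}\xi_J$. This sum has at most $2^{-k}\binom Nk$ terms, so the entry has variance at most $1/(64N)$. By a union bound over $X$, the event $\mathcal E=\{\|\zeta\|_\infty\le1/4\}$ satisfies
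$$\Pr(\mathcal E^c)\le2^N\cdot2e^{-2N}\le2e^{-N}\le\frac1{2\Gamma}.$$

For integers $0\le\lambda\le N^2$, let $w^\lambda=\frac\lambda4\bar v+\zeta$ and $\mu_\lambda=\mathbb EF(w^\lambda)$.

*The total change is large.* On $\mathcal E$, the game $w^\lambda$ is $\frac14$-near, with the function $\lambda h/4$, and its entries are at most $N^2$ in absolute value. Apply Lemma 6.2(a) along a chain from $\emptyset$ to $[N]$. On $\mathcal E$ this gives
$$\Big|F(w^\lambda)-\tfrac\lambda4\lfloor N/2\rfloor\Big|\le N\big(\Delta+\tfrac94\big).$$
Off $\mathcal E$ the left side is at most $2\Gamma$. Hence $|\mu_\lambda-\frac\lambda4\lfloor N/2\rfloor|\le N(\Delta+3)$, and
$$\mu_{N^2}-\mu_0\ge\tfrac14N^2\lfloor N/2\rfloor-2N(N+3).\tag{5}$$

*Each step is small.* Fix $\lambda<N^2$. Choose $J$ uniformly and independently of $\xi$, and put $\tilde w=w^\lambda+\frac14v^J$. Passing from $w^\lambda$ to $\tilde w$ adds $1/(4\eta)$ to the coordinate $J$ of $\xi$. A linear measurement of the game is a linear measurement of $\xi$ plus a known constant. By Lemma 6.2(c), we may therefore apply Lemma 6.1 with
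$$q=2NQ,\qquad\sigma^2=\frac1{16\eta^2\binom Nk}=4N2^{-k}.$$
It gives
$$|\mathbb EF(\tilde w)-\mu_\lambda|\le\sqrt{128N^{10}Q\,2^{-k}}\le1 .$$

The games $\tilde w$ and $w^{\lambda+1}$ agree on all subsets of $[N]\setminus J$. By Lemma 6.2(b),
$$F(\tilde w,[N]\setminus J)=F(w^{\lambda+1},[N]\setminus J).$$
On $\mathcal E$, both games are $\frac12$-near and bounded by $N^2$, and their entries differ by at most $1/4$. Add the $k$ players of $J$ one at a time, and apply Lemma 6.2(a) to both games. This shows that $|F(\tilde w)-F(w^{\lambda+1})|\le k(2\Delta+5)$ on $\mathcal E$. The event $\mathcal E^c$ contributes at most 1 to the expectation. Therefore
$$|\mu_{\lambda+1}-\mu_\lambda|\le k(2\Delta+5)+2.\tag{6}$$

Sum (6) over $\lambda$, compare with (5), and divide by $N^2$. We obtain $k(2\Delta+5)\ge N/8-5$. Since $k\ge7$, it follows that $\Delta\ge N/(16k)-3$. ∎

### 6.3 Proof of Theorem 3.1

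For the upper bound, take the largest $T\le\nu$ with $N\cdot18^{2^T}\le Q$. If there is none, take $T=0$, which needs only $N+1\le Q$ queries. If $T=\nu$, use Theorem 5.1(i). Otherwise $\sqrt Q\le Q/N<18^{2^{T+1}}$, so $2^T\ge(\log Q)/17$. Theorem 5.1(ii) then gives the bound.

For the lower bound, a rule with ratio $\beta$ has $\Delta\le\beta$. Moreover $\beta\ge1$, because some games have $\alpha>0$. The assumption $Q\ge N^2\ge4$ gives $k\le10\log Q$. Theorem 6.1 now yields
$$5\beta\ge\tfrac12\log N,\qquad4\beta\ge\frac N{160\log Q}.\qquad∎$$

## 7 Conclusion

With $Q\ge N^2$ value queries, the best worst-case guarantee for a constructed potential is $\Theta(N/\log Q+\log N)$ times the optimal $\alpha$. The linear loss of the constructions in Section 4 can thus be reduced to a logarithmic one. No query budget that depends only on $N$ can reduce it further.

The lower bounds have two limitations. They concern the construction of potential functions, and do not bound the cost of finding equilibria by other means. They also rely on query access to games with large action sets. It remains open whether an algorithm that reads the tables of a Markov game can achieve a constant ratio in polynomial time per evaluation. It would also be interesting to find the best constant in front of $\log N$ for unrestricted finite budgets, which our bounds place between $1/2$ and $4$.

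## Appendix A. Proofs in Section 4

### A.1 Proof of Proposition 4.1

For $i\ne j$, let $\Phi_{j,i}$ be the output for the game in which $V_j(x)=x_ix_j$ and all other values are zero. Put $\lambda_{j,i}=\mathbb E[x_ix_j\Phi_{j,i}(x)]$, where $x$ is uniform on $\{-1,1\}^N$.

The game with $V_i=V_j=x_ix_j$ and all other values zero has the exact potential $x_ix_j$. Its output must have error zero. So on pure profiles, $\Phi_{j,i}+\Phi_{i,j}$ equals $x_ix_j$ plus a constant. Hence $\lambda_{j,i}+\lambda_{i,j}=1$. Summing over pairs shows that some $i$ has $\sum_{j\ne i}\lambda_{j,i}\ge(N-1)/2$.

For signs $\epsilon=(\epsilon_j)_{j\ne i}$, consider the game with $V_i=0$ and $V_j=\epsilon_jx_ix_j$. The zero function shows that $\alpha\le2$. The output $\Phi^\epsilon=\sum_{j\ne i}\epsilon_j\Phi_{j,i}$ therefore changes by at most $2\beta$ when $x_i$ is flipped. Taking $\epsilon=x_{-i}$ and averaging over $x_i$ first,
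$$\sum_{j\ne i}\lambda_{j,i}=\mathbb E\big[x_i\,\Phi^{x_{-i}}(x)\big]\le\beta .\qquad∎$$

### A.2 Proof of Proposition 4.2

Let $n=N-1$. The states are $0,1,\dots,n$ and an absorbing state $\partial$. All action sets are $\{0,1\}$. From state 0, the game moves to a uniformly random $j\in[n]$ if $a_N=1$, and to $\partial$ otherwise. From $j\in[n]$ it moves to $\partial$. The only nonzero payoffs are $u_N(j,a)=a_j$ for $j\in[n]$.

Write $x=\pi_N(1\mid0)$ and $y_j=\pi_j(1\mid j)$. Then $V_N(0,\pi)=\frac{\gamma x}n\sum_jy_j$ and $V_N(j,\pi)=y_j$, and all other values vanish. The function that equals $V_N$ at state 0 and vanishes elsewhere has error $\gamma/n$.

Now let $\Psi_\phi$ have error $\delta$. Fix all choices other than $x$ and $y$ to be action 0. Then $\Psi_\phi(j,\cdot)$ depends only on $y_j$. Since $V_j=0$, it varies by at most $\delta$.

Let $G(y)$ be the change in $\Psi_\phi(0,\cdot)$ when $x$ goes from 0 to 1. By the Bellman equation, $G(y)$ is a constant plus $\frac\gamma n\sum_j\Psi_\phi(j,y_j)$. Hence $|G(\mathbf 1)-G(\mathbf 0)|\le\gamma\delta$. The constraints for player $N$ give $|G(\mathbf 1)-\gamma|\le\delta$ and $|G(\mathbf 0)|\le\delta$. Thus $\gamma\le(2+\gamma)\delta\le3\delta$. ∎

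## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 5.1

Every query has the form $\pi^K$, which gives the bound $2^N$.

By induction on $t$, the algorithm needs $f_t$ only at sets with $|K|_t\le2^t$. Indeed, these values involve $g_t$ and $\mathsf R_t$ only at sets with $|K|_t\le2^{t+1}$. For $t<T$, such sets satisfy $|K^+|_{t+1}\le2^{t+1}$.

Put $m=2^T$ and $j=T-t$. There are at most $2^\nu/b_t\le m2^j$ blocks at level $t$. If $j=0$, they form at most $2^m$ unions. If $j\ge1$, we use $\sum_{l\le p}\binom nl\le(en/p)^p$ with $n=m2^j$ and $p=2^{t+1}=m2^{1-j}$. The number of relevant unions is then at most
$$(e4^j/2)^{m2^{1-j}}\le6^m .$$

For a given $K$, the sums $W(K,K^+)$ and $W(K,K\cup B)$, over all $B$, involve at most $2N+1$ profiles. The total is at most $3(T+1)N6^m\le N18^m$. ∎

### B.2 Proof of Lemma 5.2

Put $\psi(K)=\Psi(s,\pi^K)-\Psi(s,\pi^\circ)$ and $\widehat W(K,K')=W(K,K')-\psi(K)+\psi(K')$. Each term of $W$ comes from a unilateral deviation, so
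$$|\widehat W(K,K')|\le\delta\,|K'\setminus K|.\tag{7}$$
The functions $\hat f_t=f_t-\psi$ and $\hat g_t=g_t-\psi$ satisfy the recursion of Algorithm 1 with $\widehat W$ in place of $W$. The initial condition is unchanged, since $\psi([N])=0$. Write $\widehat{\mathsf R}$ for the resulting operator at level $t$. We use downward induction on $t$.

*Step 1: bounds for $\hat g_t$.* Let $K\subseteq K'$ belong to $\mathcal K_t$, with $|K'|_t\le2^{t+1}$, and let $d=|K'|_t-|K|_t$. We claim that
$$-(L_{t+1}d+2r_t)\delta\le(-1)^t\big(\hat g_t(K')-\hat g_t(K)\big)\le(L_{t+2}d+c_{t+1}+2r_t)\delta.\tag{8}$$

We have $|K^+\setminus K|\le r_t$, and likewise for $K'$. For $t=T$ this is clear. For $t<T$, each of the at most $2^{t+1}$ blocks adds at most $b_{t+1}-b_t$ players. By (7), the two $\widehat W$ terms in $\hat g_t(K')-\hat g_t(K)$ contribute at most $2r_t\delta$ in absolute value. This proves (8) for $t=T$.

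For $t<T$, the sets $K^+\subseteq(K')^+$ differ by at most $d$ blocks of level $t+1$, and $|(K')^+|_{t+1}\le2^{t+1}$. The induction hypothesis, multiplied by $-1$, gives
$$-L_{t+1}d\,\delta\le(-1)^t\big(\hat f_{t+1}((K')^+)-\hat f_{t+1}(K^+)\big)\le(L_{t+2}d+c_{t+1})\delta .$$
This proves (8).

In the remaining steps, $|K'|_t\le2^t$ and $t$ is even. For odd $t$, negate $\widehat W$, $\hat g_t$ and $\hat f_t$, which turns minima into maxima. Note that $\widehat{\mathsf R}^k\hat g_t(K)$ is a maximum over sequences of $k$ blocks. The objective is $\hat g_t(K\cup U)$, where $U$ is the union of these blocks, plus $k$ terms of absolute value at most $b_t\delta$.

*Step 2: the lower bound.* Let $k<2^t$. Take an optimal sequence for $K$, and use the same sequence from $K'$. The final sets $K\cup U\subseteq K'\cup U$ differ by at most $d$ blocks and contain at most $2^{t+1}$ blocks. By (8),
$$\widehat{\mathsf R}^k\hat g_t(K')\ge\widehat{\mathsf R}^k\hat g_t(K)-(2kb_t+L_{t+1}d+2r_t)\delta .$$
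The average of $2k$ over $0\le k<2^t$ is less than $2^t$. Averaging gives $\hat f_t(K')-\hat f_t(K)\ge-(L_{t+1}d+c_t)\delta$.

*Step 3: the upper bound.* It suffices to treat $K'=K\cup B$ for a single block $B$, and then sum along a chain. From $K$, the maximizer may choose $B$ first. Hence
$$\widehat{\mathsf R}^k\hat g_t(K')\le\widehat{\mathsf R}^{k+1}\hat g_t(K)+b_t\delta .$$
After averaging over $k$, the sum telescopes:
$$\hat f_t(K')-\hat f_t(K)\le b_t\delta+2^{-t}\big(\widehat{\mathsf R}^{2^t}\hat g_t(K)-\hat g_t(K)\big).$$
A sequence of $2^t$ blocks leads from $K$ to a set with at most $2^{t+1}$ blocks. By (7) and (8),
$$\widehat{\mathsf R}^{2^t}\hat g_t(K)-\hat g_t(K)\le\big(2^tb_t+2^tL_{t+2}+c_{t+1}+2r_t\big)\delta .$$
By (1), the last two displays give $\hat f_t(K')-\hat f_t(K)\le L_t\delta$. ∎

## Appendix C. Proofs in Section 6

### C.1 Proof of Lemma 6.1

Apply the Gram–Schmidt process to the measurement vectors as they are chosen. The original answers can be recovered from the new ones. We may thus assume that the vectors $w_1,\dots,w_q$ are orthogonal, and that each is a unit vector or zero.

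Fix $\theta$. Condition on the seed and the earlier answers, and suppose $w_j\neq0$. The next answer has law $\mathcal N(0,1)$ on input $\xi$, and law $\mathcal N(\langle w_j,\theta\rangle,1)$ on input $\xi+\theta$. By the chain rule, the relative entropy of the first transcript law with respect to the second is
$$\tfrac12\,\mathbb E_0\sum_j\langle w_j,\theta\rangle^2,$$
where $\mathbb E_0$ refers to the run on $\xi$. By Pinsker's inequality, the expected outputs differ by at most $\Gamma\big(\mathbb E_0\sum_j\langle w_j,\theta\rangle^2\big)^{1/2}$.

The run on $\xi$ is independent of $\theta$. Averaging over $\theta$ and using Jensen's inequality gives the bound $\Gamma\sigma\sqrt q$. ∎

### C.2 Proof of Lemma 6.2

Let $M$ be a large integer, and let $\eta=1/\log M$. Each player has the actions $\{0,1,\dots,M\}$. Below, $o(1)$ refers to $M\to\infty$ with $N$, $Q$ and $\rho$ fixed. It is uniform over $\|v\|_\infty\le N^2$.

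*Step 1: a random game.* Choose special actions $\ell_1,\dots,\ell_N$ independently and uniformly from $[M]$. Let $a^X$ be the profile in which player $j$ plays $\ell_j$ if $j\in X$, and 0 otherwise.

By Möbius inversion, write $v_i(X)=\sum_{Y\subseteq X}\kappa_{i,Y}$. The coefficient $\kappa_{i,Y}$ is a linear function of the entries of $v$ on subsets of $Y$. It satisfies $\kappa_{i,\emptyset}=0$ and $|\kappa_{i,Y}|\le2^N\|v\|_\infty$.

For $i\in[N]$, nonempty $Y\subseteq[N]$ and $p\in[M]^Y$, take independent standard Gaussians $\xi_{i,Y,p}$, and put
$$z_{i,Y,p}=\xi_{i,Y,p}+\eta^{-1}\kappa_{i,Y}\,\mathbf 1\{p=\ell_Y\}.$$
Define a single-state game $\mathcal G_v$ by
$$V_i(a)=\eta\sum_{\emptyset\ne Y\subseteq\{j\,:\,a_j\ne0\}}z_{i,Y,a_Y}=v_i\big(\{j:a_j=\ell_j\}\big)+e_i(a).$$
Each noise term $e_i(a)$ is a centered Gaussian with variance at most $2^N\eta^2$, and does not depend on $v$. There are $N(M+1)^N$ such terms. By a union bound, the event
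$$\mathcal E=\Big\{\max_{i,a}|e_i(a)|\le(1-\rho)/4\Big\}$$
has probability $1-o(1)$.

*Step 2: definition of $F$.* Run the rule on $\mathcal G_v$ with an independent seed. Let $Z(X)$ be $\Phi(a^X)-\Phi(a^\emptyset)$, clipped to $[-\Gamma,\Gamma]$. Computing $Z(X)$ takes at most $2Q$ queries. Each query, including one at a mixed profile, consists of $N$ linear measurements of $z$.

Define $Z'(X)$ in the same way, after setting $\kappa_{i,Y}=0$ for all $Y\not\subseteq X$. Put
$$F(v,X)=\mathbb EZ'(X),$$
where the expectation is over $\ell$, $\xi$ and the seed. Then $F(v,\emptyset)=0$, and (b) holds by construction. For $X=[N]$ no coefficient is removed. Given $\ell$ and $\xi$, each number returned by a query is a known affine function of $v$. This proves (c).

*Step 3: the removed coefficients are nearly invisible.* Let $\|v\|_\infty\le N^2$, and condition on $\ell_X$. The inputs $a^X$ and $a^\emptyset$ are now fixed, as are the shifts of $z$ for $Y\subseteq X$. The tables $z$ used by $Z(X)$ and $Z'(X)$ differ by a vector $\theta$. It has the entry $\kappa_{i,Y}/\eta$ at $(i,Y,\ell_Y)$ for each $i$ and each $Y\not\subseteq X$, and is zero elsewhere.

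For $Y\not\subseteq X$, every value of $\ell_Y$ has conditional probability at most $1/M$. For a unit vector $w$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle w,\theta\rangle^2\le\eta^{-2}\Big(\sum_{i,Y}\kappa_{i,Y}^2\Big)\,\mathbb E\sum_{i,\,Y\not\subseteq X}w_{i,Y,\ell_Y}^2\le\frac{8^NN^5\log^2M}{M}.$$
The vector $\theta$ is independent of $\xi$ and of the seed. Apply Lemma 6.1 with $q=2NQ$, and average over $\ell_X$. This gives
$$|\mathbb EZ(X)-F(v,X)|=o(1).\tag{9}$$

*Step 4: proof of (a).* Suppose in addition that $v$ is $\rho$-near, with the function $H$. On $\mathcal E$, the multilinear extension of $a\mapsto H(\{j:a_j=\ell_j\})$ has error at most $\rho+(1-\rho)/2\le1$. So $\alpha(\mathcal G_v)\le1$ on $\mathcal E$. Writing $R=\widehat{\mathbf d}(\Phi,\mathcal G_v)$, the definition of $\Delta$ gives $\mathbb E[R\,\mathbf 1_{\mathcal E}]\le\Delta$.

On $\mathcal E$, for all $i\in X\subseteq[N]$,
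$$|\Phi(a^X)-\Phi(a^{X\setminus i})-v_i(X)|\le R+\tfrac12 .$$
If $R\le2N^3$, summing along a chain gives $|\Phi(a^X)-\Phi(a^\emptyset)|\le N(2N^3+N^2+\frac12)\le\Gamma$ for every $X$. In this case no clipping occurs. In all cases clipping does not increase differences. Hence, on $\mathcal E$,
$$|Z(X)-Z(X\setminus i)-v_i(X)|\le R+\tfrac12+2N^2\,\mathbf 1\{R>2N^3\}.$$

By Markov's inequality and $\Delta\le N$, the event $\mathcal E\cap\{R>2N^3\}$ has probability at most $1/(2N^2)$. Off $\mathcal E$, the left side is at most $2\Gamma+N^2$. Its expectation is therefore at most $\Delta+\frac32+o(1)$. Together with (9), this proves (a) once $M$ is large enough. ∎
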